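\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\drp}{\mathrm{drp}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\tr}{tr}

\title{Multilevel calibration when most cells are empty:\\ asymptotic normality and a sharp limit on the number of covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
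Survey weights that adjust for interactions among many categorical covariates must cope with a table in which most cells have no respondent. Ben-Michael, Feller, and Hartman proposed multilevel calibration and Double Regression with Post-stratification (DRP) for this situation, but their limit theorem requires fewer cells than respondents. We prove a design-based limit theorem for DRP with no condition on the number of cells, on how the $N$ units are spread over them, or on the cell response probabilities beyond a lower bound $\pi^\ast$. Write $n=\pi^\ast N$. For a bounded outcome regression with interactions up to a fixed order $K$ among $d$ covariates, the theorem applies when $d^{2K-1}=o(n)$. The original theorem needs $d=O(\log n)$, and standard bounds for balancing weights lead to $d^{2K}=o(n)$. For fixed $\pi^\ast\le1/2$, no estimator can improve on our condition, even by a logarithm. For vanishing $\pi^\ast$ and $K\ge2$, the exponent remains optimal. The main step shows that small relative changes to the weights reduce the imbalance in the first $p$ interaction terms to order $\sqrt p/n$, at every order of interaction simultaneously.
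\end{abstract}

\section{Introduction}

Opinion polls reach a small and unrepresentative share of the people they try to contact, so their accuracy depends on adjustment after the data are in. \citet{Kennedy2018} traced part of the error in the 2016 U.S. state polls to education, a variable that many pollsters had left out of their weights. The natural remedy is to adjust for more covariates and for their interactions. But each new covariate at least doubles the number of cells, and soon most cells contain no respondent.

\citet{BFH} designed two tools for this problem. \emph{Multilevel calibration} finds non-negative weights that balance interactions approximately, with a separate tolerance for each order. \emph{Double Regression with Post-stratification} (DRP) uses an outcome model to correct for the imbalance that remains. Their Theorem 1 shows that DRP is asymptotically normal, provided that there are far fewer cells than respondents. The authors list this restriction among their open questions.

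We remove the restriction and identify the condition that should replace it. First, we bound the balance that calibration attains in an arbitrary population. Inverse propensity weights, which are the benchmark in the original proof, leave imbalance of order $n^{-1/2}$ in a sample of size $n$. Calibration attains order $\sqrt{p_k}/n$ at each fixed order $k$, where $p_k$ counts the interaction terms of order at most $k$. Second, we show that DRP is asymptotically linear and normal once the products of these rates with the errors of the outcome model sum to $o(n^{-1/2})$. The outcome model can be fit on the same data, and the weights need not estimate the inverse propensity score. Third, we prove matching lower bounds. For bounded regressions of order $K$, the results give the threshold $d=o(n^{1/(2K-1)})$ on the number of covariates. The number of cells can then be exponential in a power of $n$.

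The argument draws on two literatures outside survey sampling. The rate $\sqrt p/n$ is that of the discrepancy theorem of \citet{Spencer1985}, and we adapt the Gaussian methods for it developed by \citet{Lovett2015} and \citet{Rothvoss2017}. To exploit boundedness of the regression we use the Bohnenblust--Hille inequality, which \citet{Eskenazis2022} brought into learning theory.

Section \ref{sec:background} gives the setup and reviews existing guarantees. Section \ref{sec:balance} bounds the imbalance, Section \ref{sec:drp} states the limit theorem, and Section \ref{sec:lower} gives the lower bounds and the threshold. Section \ref{sec:discussion} discusses limitations. All proofs are in Appendix \ref{sec:proofs}.

\subsection{Empty cells in an election poll}

The application in \citet{BFH} shows what is at stake. It weights a 2016 Pew poll of 2,062 respondents on eight covariates. The authors count 12,347 combinations of these covariates, and the combinations seen in the poll cover under a quarter of the target population. Asymptotics with few cells do not describe such a table. The low-order terms are far less numerous: with the numbers of levels that the authors list, there are 28 terms of order at most one and 328 of order at most two. Our bounds charge the error of the outcome model at each order according to these smaller counts.

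\section{Background and setup}
\label{sec:background}

\subsection{Notation and estimands}

We use the finite population framework of \citet{BFH}. Units $i=1,\ldots,N$ have fixed outcomes $Y_i$ and $d$ categorical covariates, where covariate $\ell$ has $J_\ell\ge2$ levels. The covariates place unit $i$ in a cell $S_i$, one of $J=J_1\cdots J_d$. We observe $Y_i$ when the response indicator $R_i$ equals one. Cell $s$ has a known number $N_s^\calP$ of units and $n_s^\calR$ respondents, and we call it \emph{populated} if $N_s^\calP>0$. The estimand is $\mu=N^{-1}\sum_iY_i$.

In a populated cell, $\mu_s$ is the average outcome, $\bar Y_s$ is the respondents' average, and $\pi(s)$ is the average of the unknown probabilities $\pi_i=P(R_i=1)$. The residuals are $\varepsilon_i=Y_i-\mu_{S_i}$. Sums over $s$ run over populated cells.

\begin{assumption}[Missing at random within cells]
\label{a:mar}
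The $R_i$ are independent, and $\E[\bar Y_s\mid n_s^\calR]=\mu_s$ whenever $n_s^\calR\ge1$.
\end{assumption}

\begin{assumption}
\label{a:overlap}
Every populated cell has $\pi(s)\ge\pi^\ast>0$.
\end{assumption}

\noindent Throughout, $n\equiv\pi^\ast N$. This is a non-random lower bound on the expected number of respondents.

The vector $D_s^{(k)}$ lists the interactions of order $k$ for the cell $s=(s_1,\ldots,s_d)$. Its entries are the products $\prod_{\ell\in U}\one\{s_\ell=a_\ell\}$ over sets $U$ of $k$ covariates and non-reference levels $a_\ell\ge2$. We include the intercept in $D_s^{(1)}$. All $d$ orders together form an invertible $J\times J$ matrix $D$, with condition number $\kappa=\|D\|_2\|D^{-1}\|_2$. We calibrate on orders $k=1,\ldots,K$, where $K=d$ is allowed, and write $p_k$ for the number of columns of order at most $k$.

\subsection{Review: Multilevel calibration, DRP, and existing guarantees}

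The imbalance of cell weights $\gamma$ at order $k$ is
\[
\calE^{(k)}(\gamma)=\frac1N\sum_s\left(n_s^\calR\gamma(s)-N_s^\calP\right)D_s^{(k)}.
\]
For $q\in[2,\infty]$ and hyper-parameters $\lambda_k>0$, the multilevel calibration weights $\hat\gamma$ solve
\begin{equation}
\label{eq:primal}
\min_{0\le\gamma\le2/\pi^\ast}\;\sum_{k=1}^K\frac1{\lambda_k}\left\|\calE^{(k)}(\gamma)\right\|_q^2+\frac{\pi^\ast}N\sum_sn_s^\calR\gamma(s)^2.
\end{equation}
The solution is unique on cells with respondents and depends only on the counts. With $q=2$ this is the objective of \citet{BFH}, rescaled, with the margins balanced approximately as in their asymptotic analysis. With $q=\infty$ it penalizes the largest imbalance, as in \citet{Zubizarreta2015} and \citet{Athey2018}. Given predictions $\hat\mu_s$ from an outcome model, the DRP estimator is
\[
\hat\mu^\drp(\gamma)=\frac1N\sum_sN_s^\calP\hat\mu_s+\frac1N\sum_{i=1}^NR_i\gamma(S_i)\left(Y_i-\hat\mu_{S_i}\right).
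\]
Taking $\hat\mu_s=0$ gives the plain weighting estimator.

Theorem 1 of \citet{BFH} concerns the unpenalized weights that minimize $\sum_{k=1}^d\|\calE^{(k)}(\gamma)\|_2^2$ over a box.\footnote{The upper limit of the box is printed as 1, which would exclude the inverse propensity weights used in their proof. We take it to be $2/\pi^\ast$.} It assumes that $\kappa^2J/n^\alpha$ converges for some $0\le\alpha<1$, that $\sum_s(\hat\mu_s-\mu_s)^2=o_p(n^{-\alpha/2})$, and, among other regularity conditions, that the conditional variance of $\bar Y_s$ vanishes uniformly over cells. It concludes that
\begin{equation}
\label{eq:old}
\hat\mu^\drp(\hat\gamma)-\mu=\frac1N\sum_{i=1}^N\frac{R_i}{\pi(S_i)}\varepsilon_i+o_p\left(\frac1{\pi^\ast\sqrt N}\right).
\end{equation}
Since $J\ge2^d$, at most about $\log_2n$ covariates are allowed.

Some structure is needed to go much further. For unstructured cell means, i.i.d.\ data and fixed overlap, \citet{Zeng2024} and \citet{Tan2026} show that the parametric rate is attainable up to $J\asymp\sqrt n\log n$ and not beyond. The closest results that use structure are those of \citet{Hirshberg2021}. They prove that augmented balancing estimators are asymptotically linear, with no propensity model, when the outcome model is consistent and its error lies in a fixed Donsker class. \citet{Kong2025} treats the unaugmented estimator under Donsker conditions. For a uniformly bounded class spanned by a growing number $p$ of features, the usual local Rademacher calculation in the finite-sample bound of \citet{Hirshberg2021} gives bias of order $p/n$. With $p\asymp d^K$, this is negligible when $d^{2K}=o(n)$.

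\citet{Athey2018} bound the bias by $\sqrt{(\log p)/n}$ times the $\ell_1$ error of the outcome model. \citet{Wang2020} assume that the propensity score is well approximated by the calibration basis, and \citet{Gao2023} study soft calibration under a mixed-effects model.

\section{Multilevel calibration: attainable balance}
\label{sec:balance}

\subsection{Estimation error}

Suppose that on populated cells the error of the outcome model can be written as
\begin{equation}
\label{eq:rep}
\hat\mu_s-\mu_s=\sum_{k=1}^KD_s^{(k)}\cdot\hat\Delta_k.
\end{equation}
This is no restriction when $K=d$. If there are several such representations, any one may be used. Since the residuals sum to zero,
\begin{equation}
\label{eq:error}
\hat\mu^\drp(\gamma)-\mu=\underbrace{-\sum_{k=1}^K\calE^{(k)}(\gamma)\cdot\hat\Delta_k}_{\text{bias}}+\underbrace{\frac1N\sum_{i=1}^NR_i\gamma(S_i)\varepsilon_i}_{\text{noise}}.
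\end{equation}
Let $q'$ be the conjugate exponent of $q$. The bias is at most $\sum_k\|\calE^{(k)}(\gamma)\|_q\|\hat\Delta_k\|_{q'}$ in absolute value, however the model was fit. To linearize the noise, we also need the weights to be close to non-random ones. The next result serves both purposes.

\subsection{Balance at every order}

Define the \emph{balance rate} at order $k$ by
\begin{equation}
\label{eq:rho}
\rho_k=k^3\,p_k^{1/q}\sqrt{\frac{\log(1+p_k/n)}n}\;\le\;\frac{k^3\,p_k^{1/2+1/q}}n.
\end{equation}

\begin{proposition}
\label{prop:balance}
Let the $R_i$ be independent and let $n\ge1$. Let $\bar\gamma$ be non-random weights with $0\le\bar\gamma\le2/\pi^\ast$ and $\frac{\pi^\ast}N\sum_i\pi_i\bar\gamma(S_i)^2\le1$. There is an absolute constant $C$ such that, for all $0<\theta\le1/2$ and $\lambda_1,\ldots,\lambda_K>0$,
\[
\E\min_{|\gamma-\bar\gamma|\le\theta\bar\gamma}\left(\sum_{k=1}^K\frac1{\lambda_k}\left\|\calE^{(k)}(\gamma)-\E\,\calE^{(k)}(\bar\gamma)\right\|_q^2\right)^{1/2}\le\frac C{\theta^2}\left(\sum_{k=1}^K\frac{\rho_k^2}{\lambda_k}\right)^{1/2}.
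\]
The same holds for any features with values in $[-1,1]$, grouped into $K$ non-empty blocks in any way.
\end{proposition}

Under Assumption \ref{a:overlap} we can take $\bar\gamma(s)=1/\pi(s)$, whose expected imbalance is zero. Changing each inverse propensity weight by at most one percent then brings every term of a fixed order $k$ within $O_p(\sqrt{p_k}/n)$ of its target. Balancing many high-order terms does not spoil the rate for the low-order ones. The population can have rare levels, nearly collinear covariates, or a single unit in each cell.

The nearest earlier bound is Theorem 4 of \citet{Hayakawa2026}. It shows that the convex hull of $n$ i.i.d.\ vectors in $\R^p$ of Euclidean length at most $M$ comes within $O(Mp/n)$ of their mean. For features in $[-1,1]$ this is $p^{3/2}/n$, whereas Proposition \ref{prop:balance} gives $p/n$. The rate $\sqrt p/n$ in the maximum norm is classical when one can \emph{choose} the $n$ points \citep[see][]{Bansal2026}; here non-response chooses them. \citet{Dwivedi2019} and \citet{Smirnov2025} obtain related gains for boxes by thinning a random sample.

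\section{Double regression with post-stratification with many cells}
\label{sec:drp}

\subsection{Negligible bias and asymptotic normality}

We consider a sequence of populations along which $d$, $K$, $q$, $J$, $\pi^\ast$ and the $\lambda_k$ may all change. Assumption \ref{a:regularity} in the appendix asks that $n\to\infty$ and that the squared residuals be uniformly integrable. The latter holds for any bounded outcome.

When most cells are empty, the weights cannot recover an arbitrary function $1/\pi(s)$. They track the \emph{population calibration weights} $\gamma^\circ$, defined as the solution to \eqref{eq:primal} with each $n_s^\calR$ replaced by its expectation $N_s^\calP\pi(s)$. Let
\[
V_N=\frac1{N^2}\sum_{i=1}^N\pi_i(1-\pi_i)\gamma^\circ(S_i)^2\varepsilon_i^2,
\qquad
\hat V=\frac1{N^2}\sum_{i=1}^NR_i\hat\gamma(S_i)^2\left(Y_i-\hat\mu_{S_i}\right)^2.
\]

\begin{theorem}
\label{thm:main}
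Suppose that Assumptions \ref{a:mar}, \ref{a:overlap} and \ref{a:regularity} hold, that $\hat\gamma$ solves \eqref{eq:primal}, and that the outcome model satisfies \eqref{eq:rep} with
\begin{equation}
\label{eq:cond}
\sum_{k=1}^K\frac{\rho_k^2}{\lambda_k}\to0
\qquad\text{and}\qquad
n\sum_{k=1}^K\lambda_k\|\hat\Delta_k\|_{q'}^2=o_p(1).
\end{equation}
Then
\begin{equation}
\label{eq:expansion}
\hat\mu^\drp(\hat\gamma)-\mu=\frac1N\sum_{i=1}^NR_i\gamma^\circ(S_i)\varepsilon_i+o_p\left(\frac1{\sqrt{\pi^\ast N}}\right),
\end{equation}
and $\sum_i\pi_i\gamma^\circ(S_i)^2\le\sum_i\pi_i/\pi(S_i)^2$. In addition:
\begin{enumerate}
\item[(a)] If $\liminf nV_N>0$, then $(\hat\mu^\drp(\hat\gamma)-\mu)/\sqrt{V_N}\Rightarrow N(0,1)$.
\item[(b)] Suppose also that $n^{-1}\sum_iR_i(\hat\mu_{S_i}-\tilde\mu_{S_i})^2=o_p(1)$ for non-random $\tilde\mu_s$ with $\max_i|\tilde\mu_{S_i}-\mu_{S_i}|=O(1)$. Then normal confidence intervals based on $\hat V$ have at least their nominal coverage asymptotically.
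\item[(c)] Suppose that $\pi^\ast/\pi(s)=\sum_kD_s^{(k)}\cdot\beta_k+r_s$ on populated cells, with $\sum_k\lambda_k\|\beta_k\|_{q'}^2+n^{-1}\sum_i\pi_ir_{S_i}^2\to0$. Then \eqref{eq:expansion} and (a) also hold with $1/\pi(s)$ in place of $\gamma^\circ(s)$.
\end{enumerate}
\end{theorem}

To read condition \eqref{eq:cond}, suppose that with probability tending to one $\|\hat\Delta_k\|_{q'}\le\delta_k$ for all $k$, where $\delta_k>0$. With $\lambda_k=\rho_k/(\sqrt n\,\delta_k)$, both parts of \eqref{eq:cond} follow from
\begin{equation}
\label{eq:product}
\sqrt n\sum_{k=1}^K\rho_k\delta_k\to0.
\end{equation}
For example, with $K$ fixed and $q=\infty$, it is enough that $\delta_k=o(\sqrt{n/p_k})$. When $p_k=o(n)$, the $\ell_1$ error of the outcome model may therefore \emph{diverge}, whereas the bound of \citet{Athey2018} requires it to vanish. The remainder in \eqref{eq:expansion} is smaller than that in \eqref{eq:old} by the factor $\sqrt{\pi^\ast}$, so it stays negligible relative to $n^{-1/2}$ as the response rate falls. Part (b) justifies the variance estimator proposed by \citet{BFH}, even for inconsistent outcome models.

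In very small cells, one may prefer to put the structure on a regression function and not on the realized averages $\mu_s$. Suppose that $Y_i=f(S_i)+e_i$, where the $e_i$ are independent of each other and of the responses, with mean zero and bounded variance. If \eqref{eq:rep} and \eqref{eq:cond} hold for $\hat\mu_s-f(s)$, the same proof gives
\begin{equation}
\label{eq:super}
\hat\mu^\drp(\hat\gamma)-\mu=\frac1N\sum_{i=1}^N\left(R_i\gamma^\circ(S_i)-1\right)e_i+o_p(n^{-1/2}).
\end{equation}

\subsection{The unpenalized weights}

Proposition \ref{prop:balance} also strengthens the original theorem in its own setting.

\begin{corollary}
\label{cor:source}
Let $\hat\gamma$ minimize $\sum_{k=1}^d\|\calE^{(k)}(\gamma)\|_2^2$ over $0\le\gamma\le2/\pi^\ast$, and let Assumptions \ref{a:mar}, \ref{a:overlap} and \ref{a:regularity} hold. If
\[
\frac{\kappa^2J}n\to0
\qquad\text{and}\qquad
\frac{\kappa^2J}n\sum_s(\hat\mu_s-\mu_s)^2=o_p(1),
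\]
then \eqref{eq:expansion} and Theorem \ref{thm:main}(a) hold with $1/\pi(s)$ in place of $\gamma^\circ(s)$.
\end{corollary}

When $\kappa^2J=O(n^\alpha)$, the squared error of the outcome model need only be $o_p(n^{1-\alpha})$, in place of $o_p(n^{-\alpha/2})$. Uniform integrability replaces the original conditions on the residuals. It is not formally implied by them, but it does not require any cell average to be estimated consistently.

\section{Comparison to the best possible estimator}
\label{sec:lower}

\subsection{Necessity of the rate condition}

By an \emph{estimator} we mean any function of $\pi^\ast$, the covariates of all $N$ units, the response indicators, and the respondents' outcomes. Let $L^\ast=\min\{(\pi^\ast)^{-1/2},\log d\}$.

\begin{proposition}
\label{prop:lower}
For each $k\ge1$ there are $c>0$ and $d_0$, depending only on $k$, such that the following hold whenever $d\ge d_0$, $d^k\le n$, $\pi^\ast\le1/2$ and $q\in[2,\infty]$.
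\begin{enumerate}
\item[(a)] There is a population with $\pi_i=\pi^\ast$ for all $i$ in which, with probability at least $1/2$,
\[
\min_{\gamma\in\R^J}\left\|\calE^{(k)}(\gamma)\right\|_q\ge\frac{c\,d^{k/2+k/q}}n.
\]
\item[(b)] For every $\delta>0$ and every estimator $\tilde\mu$, there is a population satisfying Assumptions \ref{a:mar} and \ref{a:overlap}, with $Y_i=D_{S_i}^{(k)}\cdot\eta$ and $\|\eta\|_{q'}\le\delta$, in which
\[
P\left(|\tilde\mu-\mu|\ge\frac{c\,\delta\,d^{k/2+k/q}}{L^\ast n}\right)\ge\frac13.
\]
\item[(c)] If the constraint on $\eta$ is instead that $|D_s^{(k)}\cdot\eta|\le1$ in all $J$ cells, then (b) holds with error $c\,d^{k-1/2}/(L^\ast n)$.
\end{enumerate}
\end{proposition}

Suppose that $K$ and the numbers of levels are bounded, $d$ is large, $d^K\le n$ and $\pi^\ast\le1/2$. Then $\rho_k\asymp d^{k/2+k/q}/n$, so (a) shows that the balance rate is exact, even among signed weights. It follows that \eqref{eq:product} is necessary for DRP at every response rate. Indeed, take all outcomes to be zero and let $\hat\Delta_k$ have norm $\delta_k$ and attain equality in H\"older's inequality against $\calE^{(k)}(\hat\gamma)$. The error is then at least of order $\rho_k\delta_k$ with probability at least $1/2$.

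Part (b) applies to every estimator. In its populations the residuals are zero and the outcome model $\hat\mu_s=0$ has error at most $\delta$. If $\pi^\ast$ is fixed and \eqref{eq:product} fails, then no estimator has an expansion like \eqref{eq:expansion} over this class.

\subsection{The role of the number of covariates}

Outcomes such as vote choice are bounded, and this alone restricts the coefficients of a low-order regression. Fix $K$, and suppose that each covariate has at most $\bar J$ levels, for a fixed $\bar J$. Let $\calM_K$ be the set of populations that satisfy Assumptions \ref{a:mar} and \ref{a:overlap}, have $|Y_i|\le1$, and have $\mu_s=f(s)$ on populated cells for some
\begin{equation}
\label{eq:class}
f(s)=\sum_{k=1}^KD_s^{(k)}\cdot\eta_k
\quad\text{with}\quad|f(s)|\le1\text{ in all $J$ cells}.
\end{equation}

\begin{theorem}
\label{thm:threshold}
Let $n\to\infty$.
\begin{enumerate}
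\item[(a)] Let $\hat\gamma$ solve \eqref{eq:primal} with $q=\infty$ and $\lambda_k=d^{1/2}n^{-3/2}$ for all $k$. Let the fitted outcome model be any function of the form \eqref{eq:class}, for instance zero. If $d^{2K-1}/n\to0$, then \eqref{eq:cond}, and hence Theorem \ref{thm:main}, holds along every sequence of populations in $\calM_K$. If $d^{2K-1}/n$ is bounded, then $\hat\mu^\drp(\hat\gamma)-\mu=O_p(n^{-1/2})$.
\item[(b)] Let $\pi^\ast\in(0,1/2]$ be fixed. If $\liminf d^{2K-1}/n>0$, then no estimator satisfies \eqref{eq:expansion} along every sequence in $\calM_K$, whatever weights replace $\gamma^\circ$. If $K\ge2$ and $d^{2K-1}/n\to\infty$, then no estimator has error $O_p(n^{-1/2})$ along every such sequence.
\item[(c)] If $K\ge2$, then (b) holds for any sequence $\pi^\ast\le1/2$, with $d^{2K-1}/(n\log^2n)$ in place of $d^{2K-1}/n$.
\end{enumerate}
\end{theorem}

One set of non-negative weights, computed without the outcomes, thus handles $d=o(n)$ covariates for additive regressions and $d=o(n^{1/3})$ for regressions with two-way interactions. A bias bound of order $p_K/n$ would give $o(n^{1/2})$ and $o(n^{1/4})$.

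\section{Discussion}
\label{sec:discussion}

The validity of DRP depends on the number of interaction terms at each order and on the error of the outcome model at that order. Condition \eqref{eq:product} combines the two, and it cannot be weakened in the range covered by Proposition \ref{prop:lower}. Several limitations remain.

First, optimality is in the worst case over populations, and the constants are not optimized. A well-conditioned population, a sparse regression, or a correct propensity model can support more covariates.

Second, when $\pi^\ast\to0$ the lower bound for arbitrary estimators falls short of the upper bound by the factor $L^\ast\le\log d$. We do not know whether another estimator can gain this factor. The exact bound for fixed $\pi^\ast$ uses cells of fixed, bounded size, so it is specific to the finite population model.

Third, the analyst must supply $\pi^\ast$ and the $\lambda_k$. Theorem \ref{thm:threshold} gives an explicit choice of $\lambda_k$ for bounded regressions, but we do not cover data-driven tuning. Finally, like the original theorem, ours assumes independent responses and balances the margins only approximately. Exact raking can be infeasible in the populations we allow.

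\begin{thebibliography}{99}
\small
\bibitem[Athey et al.(2018)]{Athey2018} Athey, S., G. Imbens, and S. Wager (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B} 80, 597--623.
\bibitem[Bansal and Nikolov(2026)]{Bansal2026} Bansal, N. and A. Nikolov (2026). Discrepancy theory: an algorithmic and geometric perspective. arXiv:2608.00140.
\bibitem[Ben-Michael et al.(2021)]{BFH} Ben-Michael, E., A. Feller, and E. Hartman (2021). Multilevel calibration weighting for survey data. arXiv:2102.09052.
\bibitem[Boucheron et al.(2013)]{BLM} Boucheron, S., G. Lugosi, and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Defant et al.(2019)]{Defant2019} Defant, A., M. Masty{\l}o, and A. P\'erez (2019). On the Fourier spectrum of functions on Boolean cubes. \emph{Math. Ann.} 374, 653--680.
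\bibitem[Dwivedi et al.(2019)]{Dwivedi2019} Dwivedi, R., O. Feldheim, O. Gurel-Gurevich, and A. Ramdas (2019). The power of online thinning in reducing discrepancy. \emph{Probab. Theory Related Fields} 174, 103--131.
\bibitem[Eskenazis and Ivanisvili(2022)]{Eskenazis2022} Eskenazis, A. and P. Ivanisvili (2022). Learning low-degree functions from a logarithmic number of random queries. \emph{Proc. STOC}. arXiv:2109.10162.
\bibitem[Gao et al.(2023)]{Gao2023} Gao, C., S. Yang, and J. K. Kim (2023). Soft calibration for selection bias problems under mixed-effects models. \emph{Biometrika} 110, 897--911.
\bibitem[Hayakawa(2026)]{Hayakawa2026} Hayakawa, S. (2026). Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705.
\bibitem[Hirshberg and Wager(2021)]{Hirshberg2021} Hirshberg, D. and S. Wager (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.
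\bibitem[Kahane(1985)]{Kahane1985} Kahane, J.-P. (1985). \emph{Some Random Series of Functions} (2nd ed.). Cambridge University Press.
\bibitem[Kennedy et al.(2018)]{Kennedy2018} Kennedy, C. et al. (2018). An evaluation of the 2016 election polls in the United States. \emph{Public Opin. Q.} 82, 1--33.
\bibitem[Kong(2025)]{Kong2025} Kong, J. (2025). On the asymptotics of the minimax linear estimator. arXiv:2510.16661.
\bibitem[Liang et al.(2015)]{Liang2015} Liang, T., A. Rakhlin, and K. Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{Proc. COLT}.
\bibitem[Lovett and Meka(2015)]{Lovett2015} Lovett, S. and R. Meka (2015). Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.} 44, 1573--1582.
\bibitem[Meir and Zhang(2003)]{Meir2003} Meir, R. and T. Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.} 4, 839--860.
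\bibitem[Meyer and Woodroofe(2000)]{Meyer2000} Meyer, M. and M. Woodroofe (2000). On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.} 28, 1083--1104.
\bibitem[Pisier(1986)]{Pisier1986} Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 167--241.
\bibitem[Rothvoss(2017)]{Rothvoss2017} Rothvoss, T. (2017). Constructive discrepancy minimization for convex sets. \emph{SIAM J. Comput.} 46, 224--234.
\bibitem[Smirnov and Vershynin(2025)]{Smirnov2025} Smirnov, G. and R. Vershynin (2025). Thinning to improve two-sample discrepancy. arXiv:2506.20932.
\bibitem[Spencer(1985)]{Spencer1985} Spencer, J. (1985). Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.} 289, 679--706.
\bibitem[Stein(1981)]{Stein1981} Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.
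\bibitem[Tan and Syrgkanis(2026)]{Tan2026} Tan, J. and V. Syrgkanis (2026). CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511, Section 6.2.
\bibitem[Wang and Zubizarreta(2020)]{Wang2020} Wang, Y. and J. Zubizarreta (2020). Minimal dispersion approximately balancing weights: asymptotic properties and practical considerations. \emph{Biometrika} 107, 93--105.
\bibitem[Wu and Yang(2019)]{Wu2019} Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47, 857--883.
\bibitem[Zeng et al.(2024)]{Zeng2024} Zeng, Z., S. Balakrishnan, Y. Han, and E. H. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
\bibitem[Zubizarreta(2015)]{Zubizarreta2015} Zubizarreta, J. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. \emph{J. Amer. Statist. Assoc.} 110, 910--922.
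\end{thebibliography}

\appendix
\renewcommand\theassumption{A.\arabic{assumption}}
\setcounter{assumption}{0}

\section{Proofs and derivations}
\label{sec:proofs}

\begin{assumption}
\label{a:regularity}
Along the sequence of populations, $n=\pi^\ast N\to\infty$ and
\[
\lim_{B\to\infty}\limsup_{N\to\infty}\frac1n\sum_{i=1}^N\pi_i\varepsilon_i^2\,\one\{|\varepsilon_i|>B\}=0.
\]
\end{assumption}

Below, $g$ and $g'$ are independent standard Gaussian vectors in $\R^M$, and $g'_I$ is $g'$ with the coordinates outside $I$ set to zero. The constant $C$ is absolute unless we say otherwise. We use four standard facts.
\begin{enumerate}
\item[(G1)] If $\Phi$ is real-valued and $L$-Lipschitz with $\E\Phi(g)=0$, then $P(|\Phi(g)|\ge b)\le2e^{-b^2/(2L^2)}$ \citep[Theorem 5.6]{BLM}.
\item[(G2)] If $\Phi$ is real-valued, locally Lipschitz and square integrable, then $\Var\Phi(g)\le\E\|\nabla\Phi(g)\|_2^2$ \citep[the Gaussian Poincar\'e inequality; see][Section 3.7]{BLM}.
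\item[(G3)] If $\Phi:\R^M\to\R^M$ is Lipschitz with Jacobian $\nabla\Phi$, then $\E[g\cdot\Phi(g)]=\E\tr\nabla\Phi(g)$ \citep{Stein1981}.
\item[(G4)] If $\Phi:\R^M\to\R^M$ is Lipschitz with $\E\Phi(g)=0$ and $\Psi$ is convex, then $\E\Psi(\Phi(g))\le\E\Psi(\frac\pi2\nabla\Phi(g)g')$. This is the Maurey--Pisier inequality \citep[Theorem 2.2]{Pisier1986}, and here $\pi/2<2$ is the numerical constant.
\end{enumerate}

The first lemma combines the Gaussian projection of \citet{Rothvoss2017} with the count of tight constraints in \citet{Lovett2015} and the degrees-of-freedom argument of \citet{Meyer2000}.

\begin{lemma}
\label{lem:project}
Let $A_1,\ldots,A_p\in\R^M$ satisfy $\|A_j\|_2^2\le\nu$, and let $\calK=\{a:|A_j\cdot a|\le b_j\text{ for all }j\}$ with $b_j\ge0$. Then
\[
\E\dist(g,\calK)^2\le\sum_{j=1}^p\min\left\{1,\,2e^{-b_j^2/(2\nu)}\right\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:project}]
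Let $\Pi$ be the Euclidean projection onto $\calK$ and let $\Phi(g)=g-\Pi(g)$. Since $\calK$ is convex and symmetric, both maps are odd and 1-Lipschitz. Since $0\in\calK$, we have $\Pi(g)\cdot\Phi(g)\ge0$, so (G3) gives
\[
\E\|\Phi(g)\|_2^2\le\E[g\cdot\Phi(g)]=\E\tr\nabla\Phi(g).
\]
Call $j$ tight if $|A_j\cdot\Pi(g)|=b_j$. If $y$ is small and orthogonal to every tight $A_j$, then $\Pi(g)+y$ lies in $\calK$ and has the same normal cone as $\Pi(g)$, so $\Phi(g+y)=\Phi(g)$. Wherever $\nabla\Phi(g)$ exists, its rank is therefore at most the number of tight constraints. Its operator norm is at most one, so the same number bounds its trace. Finally, $A_j\cdot\Pi(g)$ is odd and $\sqrt\nu$-Lipschitz, and (G1) bounds the probability that $j$ is tight.
\end{proof}

Let $\soft_\tau$ apply the map $y\mapsto\operatorname{sign}(y)(|y|-\tau)_+$ to each coordinate. The next lemma lets us treat a thresholded residual as fresh Gaussian noise on a small set of coordinates.

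\begin{lemma}
\label{lem:soft}
Let $v:\R^M\to\R^M$ be odd and 1-Lipschitz, with $\E\|v(g)\|_2^2\le B$ for some $B\ge1$. For $\tau>0$, let $I=\{i:|v_i(g)|>\tau\}$. Then for every convex $\Psi\ge0$,
\[
\E\Psi(\soft_\tau v(g))\le\E\Psi(2g'_I),
\qquad\E|I|\le\frac B{\tau^2},
\qquad\E|I|^2\le\frac{5B^2}{\tau^4}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:soft}]
The map $\Phi=\soft_\tau\circ\,v$ is odd and 1-Lipschitz. The gradient of a Lipschitz function vanishes almost everywhere on its zero set, so almost surely the rows of $\nabla\Phi(g)$ outside $I$ are zero. Given $g$, the vector $\frac\pi2\nabla\Phi(g)g'$ is thus centered Gaussian, with covariance at most that of $2g'_I$. Adding an independent centered Gaussian vector to make up the difference can only increase the mean of $\Psi$. The first claim follows from (G4).

For the others, note that $|I|\le\|v(g)\|_2^2/\tau^2$. By (G2), $\Var\|v(g)\|_2^2\le4\E\|v(g)\|_2^2$, so $\E\|v(g)\|_2^4\le B^2+4B\le5B^2$.
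\end{proof}

Let $\psi(m,p)=m\log(1+p/m)$. This function is increasing and concave in $m$, and $n^2\rho_k^2=k^6p_k^{2/q}\psi(n,p_k)$.

\begin{lemma}
\label{lem:correct}
Let $1\le p_1\le\cdots\le p_K$, and let $A_1,\ldots,A_{p_K}\in[-1,1]^M$ satisfy $\|A_j\|_2^2\le m$ for some $m\ge1$. For $0<\theta\le1$ there is a measurable $u(g)\in[-\theta,\theta]^M$ such that, for every $k$,
\[
\E\max_{j\le p_k}\left|A_j\cdot(g-u(g))\right|^2\le C\theta^{-4}k^6\,\psi(m,p_k).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:correct}]
We alternate projection and thresholding, halving the bound on the mean squared residual in each round.

\emph{Construction.} Let $T\ge1$ be the smallest integer with $2^T\ge m$, and let $t_k$ be the largest integer $t\le T$ with $2^t<32p_k$. With $m_k=\min\{m,p_k\}$, we have $m_k\le2^{t_k}\le32m_k$. Set $\tau_0=\theta/2$, and for $t=1,\ldots,T$ set
\[
\tau_t=c_0\theta\sum_{k=1}^Kk^{-3/2}2^{-|t-t_k|/8},
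\qquad r_t=\frac{2^t}{32},
\qquad\nu_t=\frac{80\cdot2^t}{\tau_t^4}.
\]
Here $c_0>0$ is an absolute constant small enough that $\sum_{t=0}^T\tau_t\le\theta$. Let $\calK_t=\{a:|A_j\cdot a|\le b_{t,j}\text{ for all }j\}$, where
\[
b_{t,j}=0\ \text{ if }j\le r_t,
\qquad
b_{t,j}=\sqrt{8\nu_t\log(2j^2/r_t^2)}\ \text{ if }j>r_t.
\]
Start from $y_T=g$. For $t=T,\ldots,1$, let $a_t$ be the projection of $y_t$ onto $\calK_t$, and put
\[
v_{t-1}=y_t-a_t,\qquad y_{t-1}=\soft_{\tau_{t-1}}v_{t-1}.
\]
Each $v_t$ is an odd, 1-Lipschitz function of $g$, since it is a composition of such maps. Define $u=\sum_{t=0}^{T-1}(v_t-y_t)$. Then $\|u\|_\infty\le\sum_t\tau_t\le\theta$ and
\begin{equation}
\label{eq:telescope}
g-u=y_0+\sum_{t=1}^Ta_t.
\end{equation}

\emph{The residuals shrink.} We claim that $\E\|v_t\|_2^2\le2^t$ for $0\le t<T$. Let $I$ be a fixed set of coordinates on which every $A_j$ has squared norm at most $\nu_t$. Applying Lemma \ref{lem:project} in $\R^I$, with widths $b_{t,j}/2$, gives
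\begin{equation}
\label{eq:fixedset}
\E\dist(2g'_I,\calK_t)^2\le4\sum_j\min\{1,r_t^2/j^2\}\le4\int_0^\infty\min\{1,r_t^2/x^2\}\,dx=\frac{2^t}4.
\end{equation}
For $t=T$ we may take all coordinates, since $\nu_T\ge m$. As $\dist(g,\calK_T)\le\dist(2g,\calK_T)$, the claim holds for $v_{T-1}$.

Suppose that it holds for $v_t$ with $t\ge1$, and let $I=\{i:|v_{t,i}|>\tau_t\}$, which is independent of $g'$. If $|I|\le\nu_t$, then \eqref{eq:fixedset} applies because the entries of $A_j$ lie in $[-1,1]$. Otherwise we use $\dist(2g'_I,\calK_t)\le2\|g'_I\|_2$. Lemma \ref{lem:soft}, with $\Psi=\dist(\cdot,\calK_t)^2$, gives
\[
\E\|v_{t-1}\|_2^2=\E\dist(y_t,\calK_t)^2\le\frac{2^t}4+4\E\big[|I|\,\one\{|I|>\nu_t\}\big]\le\frac{2^t}4+\frac{20\cdot4^t}{\tau_t^4\nu_t}=2^{t-1}.
\]

\emph{Summing the rounds.} Fix $k$ and $j\le p_k$. If $t>t_k$, then $j\le r_t$ and $A_j\cdot a_t=0$. If $t=t_k-l\ge1$ with $l\ge0$, then
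\[
\tau_t\ge c_0\theta k^{-3/2}2^{-l/8},\qquad2^t\le32m_k2^{-l},\qquad j/r_t\le32\cdot2^lp_k/m_k.
\]
Since $p_k\ge m_k$, these give $b_{t,j}^2\le C\theta^{-4}k^6(1+l)2^{-l/2}\psi(m_k,p_k)$. Taking square roots and summing over $l$,
\[
\sum_{t=1}^T|A_j\cdot a_t|\le C\theta^{-2}k^3\sqrt{\psi(m,p_k)}.
\]
For the remaining term in \eqref{eq:telescope}, take $I=\{i:|v_{0,i}|>\tau_0\}$. Lemma \ref{lem:soft} and the usual bound on a Gaussian maximum give
\[
\E\max_{j\le p_k}|A_j\cdot y_0|^2\le4\E\max_{j\le p_k}|A_j\cdot g'_I|^2\le C\log(2p_k)\,\E|I|\le C\theta^{-2}\psi(1,p_k).
\]
Since $\psi(1,p_k)\le\psi(m,p_k)$, the result follows.
\end{proof}

From here on we rescale the weights as $w=\pi^\ast\gamma$, so that the feasible set is $0\le w\le2$. We write $w_i=w(S_i)$, and $\hat w$, $w^\circ$ and $w^\pi$ for the rescaled $\hat\gamma$, $\gamma^\circ$ and $1/\pi(\cdot)$. Let $x_i$ stack $D_{S_i}^{(1)},\ldots,D_{S_i}^{(K)}$. The stacked imbalance and its population analog are
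\[
z(w)=\frac1n\sum_iR_iw_ix_i-\frac1N\sum_ix_i,
\qquad
\bar z(w)=\frac1n\sum_i\pi_iw_ix_i-\frac1N\sum_ix_i.
\]
We use the following norms and seminorms, of which the first two are dual to each other:
\[
\|z\|_\lambda^2=\sum_k\frac{\|z_k\|_q^2}{\lambda_k},\quad
\|\beta\|_\ast^2=\sum_k\lambda_k\|\beta_k\|_{q'}^2,\quad
\|w\|_R^2=\frac1n\sum_iR_iw_i^2,\quad
\|w\|_\pi^2=\frac1n\sum_i\pi_iw_i^2.
\]
Then $\hat w$ minimizes $\hat F(w)=\|z(w)\|_\lambda^2+\|w\|_R^2$, and $w^\circ$ minimizes $F(w)=\|\bar z(w)\|_\lambda^2+\|w\|_\pi^2$. Under Assumption \ref{a:overlap} we have $0<w^\pi\le1$ and $\bar z(w^\pi)=0$, so
\begin{equation}
\label{eq:oracle}
\|w^\circ\|_\pi^2\le F(w^\circ)\le F(w^\pi)=\|w^\pi\|_\pi^2\le1.
\end{equation}
Finally, let $\Lambda=\sum_k\rho_k^2/\lambda_k$.

\begin{proof}[Proof of Proposition \ref{prop:balance}]
Let $\bar w=\pi^\ast\bar\gamma$, so that $0\le\bar w\le2$ and $\|\bar w\|_\pi\le1$. Averaging unit-level weights among the respondents in a cell does not change the imbalance. The minimum in the statement therefore equals $W/n$, where
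\[
W=\min_{\|u\|_\infty\le\theta}\Big\|\sum_i\{R_i(1+u_i)-\pi_i\}\bar w_ix_i\Big\|_\lambda.
\]
Let $f$ range over the vectors $(\bar w_ix_i\cdot\beta)_{i\le N}$ with $\|\beta\|_\ast\le1$, and let $\phi(y)=y-\frac\theta2|y|$. By the minimax theorem,
\[
W=\sup_f\sum_i\left\{(R_i-\pi_i)f_i-\theta R_i|f_i|\right\}
=\sup_f\sum_i\left\{(R_i-\pi_i)\phi(f_i)-\tfrac\theta2(R_i+\pi_i)|f_i|\right\}.
\]
We symmetrize while keeping the negative term, as \citet{Liang2015} do for a quadratic offset. Let $R'$ be an independent copy of $R$, and let $I=\{i:R_i\ne R'_i\}$. Given $I$, the differences $\sigma_i=R_i-R'_i$ for $i\in I$ are independent uniform signs. We replace $\pi_i$ by $R'_i$ using Jensen's inequality, and drop the non-positive terms outside $I$:
\[
\E W\le\E\sup_f\sum_{i\in I}\left\{\sigma_i\phi(f_i)-\tfrac\theta2|f_i|\right\}.
\]
The function $\phi$ is $L$-Lipschitz with $L=2\E|g_1|>3/2$. For any bounded function $H$,
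\[
\E_{\sigma_i}\sup_f\{H(f)+\sigma_i\phi(f_i)\}\le\tfrac12\sup_{f,f'}\{H(f)+H(f')+L|f_i-f'_i|\}=\E_{\sigma_i}\sup_f\{H(f)+L\sigma_if_i\}.
\]
This contraction step \citep{Meir2003} lets us replace $\phi(f_i)$ by $Lf_i$, one coordinate at a time. Taking $\sigma_i=\operatorname{sign}(g_i)$, we have $L\sigma_i=\E[2g_i\mid\sigma_i]$. Jensen's inequality and the minimax theorem then give
\[
\E W\le2\E\sup_f\sum_{i\in I}\left\{g_if_i-\tfrac\theta4|f_i|\right\}=2\E\min_{\|u\|_\infty\le\theta/4}\Big\|\sum_{i\in I}(g_i-u_i)\bar w_ix_i\Big\|_\lambda.
\]
Given $I$, apply Lemma \ref{lem:correct} with $A_j=(\bar w_ix_{ij}/2)_{i\in I}$ and $m=1+\sum_{i\in I}\bar w_i^2/4$. Since $P(i\in I)\le2\pi_i$, we have $\E m\le2n$. By concavity, $\E\psi(m,p_k)\le\psi(2n,p_k)\le2\psi(n,p_k)$. Using $\|z_k\|_q\le p_k^{1/q}\|z_k\|_\infty$, we conclude that
\[
(\E W)^2\le C\theta^{-4}\sum_k\frac{k^6p_k^{2/q}\psi(n,p_k)}{\lambda_k}=C\theta^{-4}n^2\Lambda.
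\]
The only property of the features that we used is $|x_{ij}|\le1$.
\end{proof}

\begin{lemma}
\label{lem:weights}
Suppose that the $R_i$ are independent, Assumption \ref{a:overlap} holds, $n\to\infty$ and $\Lambda\to0$. Then $\|\hat w-w^\circ\|_R=o_p(1)$ and $\|z(\hat w)\|_\lambda\le1+o_p(1)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
If $w$ is non-random and feasible with $\|w\|_\pi\le1$, then $\Var\|w\|_R^2\le4/n$, so
\begin{equation}
\label{eq:lln}
\|w\|_R^2=\|w\|_\pi^2+o_p(1).
\end{equation}

\emph{Upper bound on $\hat F(\hat w)$.} Fix $0<\theta\le1/2$ and let $\bar w=(1-2\theta)w^\circ+2\theta w^\pi$. Then $0\le\bar w\le2(1-\theta)$. By convexity and \eqref{eq:oracle}, $F(\bar w)\le\min\{1,F(w^\circ)+2\theta\}$. Proposition \ref{prop:balance} gives weights $\tilde w$ with $|\tilde w-\bar w|\le\theta\bar w$ and $\|z(\tilde w)-\bar z(\bar w)\|_\lambda=o_p(1)$. These weights are feasible, so by \eqref{eq:lln},
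\[
\hat F(\hat w)\le\hat F(\tilde w)\le(1+\theta)^2F(\bar w)+o_p(1).
\]
Since $\theta$ is arbitrary,
\begin{equation}
\label{eq:upper}
\hat F(\hat w)\le F(w^\circ)+o_p(1).
\end{equation}
With \eqref{eq:oracle}, this proves the second claim.

\emph{Lower bound on $\hat F(\hat w)$.} Let $z^\circ=\bar z(w^\circ)$. By optimality of $w^\circ$, there is a subgradient $\beta$ of $\|\cdot\|_\lambda^2$ at $z^\circ$ such that $c_i=\beta\cdot x_i+2w_i^\circ$ satisfies
\begin{equation}
\label{eq:kkt}
c_i(y-w_i^\circ)\ge0\quad\text{for all $i$ and all }y\in[0,2].
\end{equation}
Moreover, $\|\beta\|_\ast=2\|z^\circ\|_\lambda\le2$. Use the inequality $\|z(\hat w)\|_\lambda^2\ge\|z^\circ\|_\lambda^2+\beta\cdot(z(\hat w)-z^\circ)$ and expand $\|\hat w\|_R^2$ around $w^\circ$:
\begin{equation}
\label{eq:lowerF}
\hat F(\hat w)\ge F(w^\circ)+\|\hat w-w^\circ\|_R^2+\frac1n\sum_iR_ic_i(\hat w_i-w_i^\circ)+\frac1n\sum_i(R_i-\pi_i)w_i^\circ(c_i-w_i^\circ).
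\end{equation}
The first sum is non-negative by \eqref{eq:kkt}. We show that the second is $o_p(1)$.

If $w_i^\circ c_i\ne0$, then \eqref{eq:kkt} forces $w_i^\circ=2$ and $c_i<0$. Since $w_i^\pi\le1$, it follows that $w_i^\circ|c_i|\le2c_i(w_i^\pi-w_i^\circ)$ for every $i$. By the subgradient inequality for $F$,
\[
\frac1n\sum_i\pi_iw_i^\circ|c_i|\le2\{F(w^\pi)-F(w^\circ)\}\le2.
\]
Also $\psi(n,p_k)\ge\log2$, so $\|x_i\|_\lambda^2\le\sum_kp_k^{2/q}/\lambda_k\le Cn^2\Lambda$. Hence $\max_i|c_i|\le Cn\sqrt\Lambda+4=o(n)$, and
\[
\Var\Big(\frac1n\sum_i(R_i-\pi_i)w_i^\circ c_i\Big)\le\frac{4\max_i|c_i|}n\to0.
\]
Together with \eqref{eq:lln}, this shows that the last sum in \eqref{eq:lowerF} is $o_p(1)$. Comparing \eqref{eq:upper} and \eqref{eq:lowerF} proves the first claim.
\end{proof}

\begin{lemma}
\label{lem:noise}
Let $v$ be cell weights that depend only on the counts $n^\calR$, with $|v|\le2$. Under Assumption \ref{a:mar},
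\begin{equation}
\label{eq:noise}
\E\Big[\Big(\frac1{\sqrt n}\sum_iR_iv_i\varepsilon_i\Big)^2\,\Big|\,n^\calR\Big]\le2\E\left[\|v\varepsilon\|_R^2\mid n^\calR\right].
\end{equation}
If Assumption \ref{a:regularity} also holds and $\|v\|_R=o_p(1)$, then $\|v\varepsilon\|_R$ and $n^{-1/2}\sum_iR_iv_i\varepsilon_i$ are both $o_p(1)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Given the counts, the sums $\sum_{S_i=s}R_i\varepsilon_i$ are independent across cells and have mean zero. Let $\Sigma$ be the conditional covariance matrix of the $R_i$ in a cell with $r$ respondents. For $i\ne j$, let $P_l$ be the unconditional probability that exactly $l$ of the other units in the cell respond. Then $\Sigma_{ij}$ is a non-negative multiple of $P_{r-2}P_r-P_{r-1}^2$. This is non-positive, because a sum of independent Bernoulli variables has a log-concave distribution. The rows of $\Sigma$ sum to zero, so
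\[
\sum_{i,j}\Sigma_{ij}\varepsilon_i\varepsilon_j\le\sum_i\varepsilon_i^2\sum_j|\Sigma_{ij}|=2\sum_i\Sigma_{ii}\varepsilon_i^2\le2\sum_i\E[R_i\mid n^\calR]\varepsilon_i^2.
\]
Multiplying by $v(s)^2/n$ and summing over cells gives \eqref{eq:noise}. Next, for any $B$,
\[
\|v\varepsilon\|_R^2\le B^2\|v\|_R^2+\frac4n\sum_iR_i\varepsilon_i^2\one\{|\varepsilon_i|>B\}.
\]
The first term depends only on the counts and is $o_p(1)$. By Assumption \ref{a:regularity}, the limit superior of the mean of the second is arbitrarily small for large $B$. Thus $\|v\varepsilon\|_R^2$ and its conditional mean are $o_p(1)$. Chebyshev's inequality, applied conditionally, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bias in \eqref{eq:error} is at most $\|z(\hat w)\|_\lambda\|\hat\Delta\|_\ast$ in absolute value. This is $o_p(n^{-1/2})$ by Lemma \ref{lem:weights} and \eqref{eq:cond}. The noise is $n^{-1}\sum_iR_i\hat w_i\varepsilon_i$. By Lemmas \ref{lem:weights} and \ref{lem:noise}, replacing $\hat w$ by $w^\circ$ changes it by $o_p(n^{-1/2})$. This proves \eqref{eq:expansion}. The comparison with the inverse propensity weights is \eqref{eq:oracle}.

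(a) Assumption \ref{a:mar} implies that $\sum_{S_i=s}\pi_i\varepsilon_i=0$ in each cell. The leading term is therefore $n^{-1}\sum_i(R_i-\pi_i)w_i^\circ\varepsilon_i$, a sum of independent centered variables with variance $V_N$. For $t>0$, its Lindeberg ratio is at most
\[
\frac4{nV_N}\cdot\frac1n\sum_i\pi_i\varepsilon_i^2\,\one\left\{2|\varepsilon_i|>tn\sqrt{V_N}\right\}.
\]
This tends to zero by Assumption \ref{a:regularity}, since $n\sqrt{V_N}\to\infty$. The Lindeberg theorem and Slutsky's lemma give (a).

(b) Let $\tilde\varepsilon_i=Y_i-\tilde\mu_{S_i}$, which differs from $\varepsilon_i$ by a bounded function of the cell. By the hypothesis and Lemmas \ref{lem:weights} and \ref{lem:noise},
\[
(n\hat V)^{1/2}=\|\hat w\tilde\varepsilon\|_R+o_p(1)=\|w^\circ\tilde\varepsilon\|_R+o_p(1).
\]
In $\|w^\circ\tilde\varepsilon\|_R^2$, the terms with $|\varepsilon_i|\le B$ have total variance $O(1/n)$. The other terms have asymptotically small mean when $B$ is large. Hence $\|w^\circ\tilde\varepsilon\|_R^2=\|w^\circ\tilde\varepsilon\|_\pi^2+o_p(1)$. Because $\sum_{S_i=s}\pi_i\varepsilon_i=0$, we have $\|w^\circ\tilde\varepsilon\|_\pi^2\ge\|w^\circ\varepsilon\|_\pi^2\ge nV_N$. So $\hat V/V_N\ge1-o_p(1)$, and (b) follows from (a).

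(c) Let $v=w^\circ-w^\pi$, so that $z^\circ=n^{-1}\sum_i\pi_iv_ix_i$. Rearranging $F(w^\circ)\le F(w^\pi)$ gives
\[
\|z^\circ\|_\lambda^2+\|v\|_\pi^2\le-\frac2n\sum_i\pi_iw_i^\pi v_i\le2\|\beta\|_\ast\|z^\circ\|_\lambda+2\|r\|_\pi\|v\|_\pi,
\]
with $\beta$ and $r$ as in the statement. By Cauchy--Schwarz, $\|v\|_\pi^2\le4(\|\beta\|_\ast^2+\|r\|_\pi^2)\to0$. Then $\|v\|_R=o_p(1)$, and Lemma \ref{lem:noise} lets us replace $w^\circ$ by $w^\pi$ in \eqref{eq:expansion}. The proof of (a) is unchanged.

For \eqref{eq:super}, the error equals $-z(\hat w)\cdot\hat\Delta+N^{-1}\sum_i(R_i\hat\gamma(S_i)-1)e_i$. Lemma \ref{lem:weights} does not involve the outcomes, so the first term is $o_p(n^{-1/2})$ as before. Given the responses, replacing $\hat\gamma$ by $\gamma^\circ$ changes the second by a centered variable whose variance is $O(\|\hat w-w^\circ\|_R^2/n)=o_p(1/n)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:source}]
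Treat all $J$ columns as one block, with $q=2$, so that $\rho_1\le J/n$. For fixed $\theta\le1/2$, Proposition \ref{prop:balance} gives feasible weights $\tilde w$ with $|\tilde w-w^\pi|\le\theta w^\pi$ and $\|z(\tilde w)\|_2=O_p(J/n)$. The minimizer $\hat w$ satisfies the same imbalance bound.

Write $z(w)=D'e(w)$, where $e_s(w)=n_s^\calR w(s)/n-N_s^\calP/N$. The intercept column gives $\|D\|_2^2\ge J$, so $J^2\|D^{-1}\|_2^2\le\kappa^2J$. Hence $\|e(\hat w)\|_2^2$ and $\|e(\tilde w)\|_2^2$ are both $O_p(\kappa^2J/n^2)$. By Cauchy--Schwarz, the bias $-\sum_se_s(\hat w)(\hat\mu_s-\mu_s)$ is $o_p(n^{-1/2})$. Since $n_s^\calR\le(n_s^\calR)^2$,
\[
\|\hat w-\tilde w\|_R^2\le n\|e(\hat w)-e(\tilde w)\|_2^2=O_p(\kappa^2J/n)=o_p(1).
\]
Also $\E\|\tilde w-w^\pi\|_R^2\le\theta^2$. As $\theta$ is arbitrary, $\|\hat w-w^\pi\|_R=o_p(1)$. Because $D$ is invertible, the counts determine $\hat w$ on cells with respondents. Lemma \ref{lem:noise} now gives the expansion, and normality follows as in Theorem \ref{thm:main}(a).
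\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Constants in this proof depend only on $k$.

\emph{The population.} Let $h$ be the largest power of two with $kh\le d$, and let $m=(h-1)^k$. For large $d$ we have $cd^k\le m\le n$. Let $H_1,\ldots,H_h$ be the rows of the Sylvester--Hadamard matrix. They are orthogonal sign vectors, $H_1$ is the vector of ones, and their sum is $(h,0,\ldots,0)$. For a cell $s$, let $\xi_\ell=\one\{s_\ell=2\}$, and split the first $kh$ of these indicators into blocks $\xi^{(1)},\ldots,\xi^{(k)}$ of length $h$. For $a\in\{2,\ldots,h\}^k$, define
\[
\varphi_a(s)=\prod_{b=1}^k\frac2hH_{a_b}\cdot\xi^{(b)}=\prod_{b=1}^k\frac1hH_{a_b}\cdot\left(2\xi^{(b)}-H_1\right).
\]
The \emph{rare cell} $a$ has $2\xi^{(b)}-H_1=H_{a_b}$ for each $b$, and all covariates not thereby set to level 2 are at level 1. The \emph{base cell} has every covariate at level 1. We need three facts.
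\begin{enumerate}
\item[(i)] By orthogonality, $\varphi_a$ equals one on rare cell $a$, and zero on the other rare cells and the base cell.
\item[(ii)] In every cell, $\sum_a\varphi_a^2\le1$ by Bessel's inequality in each block. Also $|\sum_a\varphi_a|\le2^k$, because $\sum_{l\ge2}H_l=(h,0,\ldots,0)-H_1$.
\item[(iii)] For $\sigma\in[-1,1]^m$, the function $f_\sigma=\sum_a\sigma_a\varphi_a$ equals $D_s^{(k)}\cdot\eta_\sigma$ with $\|\eta_\sigma\|_{q'}\le2^kd^{k/2-k/q}$. Indeed, the coefficient vectors of the $\varphi_a$ are orthogonal, have squared length $(4/h)^k$, and are supported on the same $h^k$ columns. So $\|\eta_\sigma\|_2\le2^k$, and H\"older's inequality gives the claim.
\end{enumerate}
We place $G\le1/\pi^\ast$ units in each rare cell, which is possible because $m\le n$. The remaining units go in the base cell and respond with probability $\pi^\ast$.

\emph{Part (a).} Take $G=\lfloor1/(2\pi^\ast)\rfloor\ge1/(4\pi^\ast)$ and $\pi_i=\pi^\ast$ for all $i$. The rare cells are empty independently, each with probability at least $1/2$. So with probability at least $1/2$, at least half of them are empty. On this event let $\sigma$ indicate the empty rare cells. By (i), every $\gamma$ has $|\calE^{(k)}(\gamma)\cdot\eta_\sigma|\ge mG/(2N)\ge m/(8n)$. Now apply (iii) and H\"older's inequality.

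\emph{Parts (b) and (c).} We use two priors with matching moments, following the method of \citet{Wu2019} and \citet{Zeng2024}. Let $L_0=\lfloor(1/\pi^\ast-1)^{1/2}\rfloor$, so that $L_0\ge1$ and $L_0^2\ge1/(8\pi^\ast)$. Set
\[
L=\min\{L_0,\lceil\log_2(8m)\rceil\},\qquad G=\max\{L,\lfloor1/(24L\pi^\ast)\rfloor\}.
\]
Then $L\le CL^\ast$, $\pi^\ast(1+L^2)\le1$, and $1/(48L)\le G\pi^\ast\le1$. If $G>L$, then $G\pi^\ast L\le1/24$. In that case $L<L_0$, and hence $2^{-L}\le1/(8m)$.

For $|j|\le L$, let $B_j=\binom{2L}{L+j}/\binom{2L}L$ and $\omega_j=B_j/\{Z(1+j^2)\}$, where $Z\le4$ makes the $\omega_j$ sum to one. A finite difference of order $2L$ annihilates polynomials of lower degree, so
\begin{equation}
\label{eq:moments}
\sum_j(-1)^j\omega_j(1+j^2)^l=0\qquad\text{for }l=1,\ldots,L.
\end{equation}
For $l=0$, setting $B_j=0$ when $j>L$, we have
\[
Z\sum_j(-1)^j\omega_j=(1-B_1)+\left(\tfrac25B_2-\tfrac15B_3\right)+\cdots,
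\]
and every bracket is non-negative. If $L=1$, the first bracket is $1/2$. If $L\ge2$, the second is at least $B_2/5\ge1/30$. Thus $\sum_j(-1)^j\omega_j\ge1/120$.

The priors $\mathbb P_+$ and $\mathbb P_-$ draw $j_a$ from $\omega$ independently for each rare cell. Units in that cell respond with probability $\pi^\ast(1+j_a^2)$. Under $\mathbb P_\pm$ we set $\sigma_a=\pm(-1)^{j_a}$ and $Y_i=Af_\sigma(S_i)$, for an amplitude $A>0$ chosen below. Outcomes are constant within cells, so Assumptions \ref{a:mar} and \ref{a:overlap} hold for every draw.

A rare cell reveals its response pattern $r\in\{0,1\}^G$ and, if $r\ne0$, the sign $\sigma_a$. Let $P_r(y)=y^{|r|}(1-y)^{G-|r|}$. The total variation distance between the two laws of these data is
\[
\sum_{r\ne0}\Big|\sum_j(-1)^j\omega_jP_r\big(\pi^\ast(1+j^2)\big)\Big|.
\]
Each $P_r$ here has no constant term, and \eqref{eq:moments} removes the powers up to $L$. The distance is thus zero if $G=L$. Otherwise, the absolute coefficients of $y^l$ sum over $r$ to at most $\binom Gl2^l$, and the distance is at most
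\[
\sum_{l>L}\binom Gl(4\pi^\ast L^2)^l\le\sum_{l>L}(4eG\pi^\ast L)^l\le\sum_{l>L}2^{-l}\le\frac1{8m}.
\]
The cells are independent, so the two laws of the full data are within $1/8$. It follows that either $\mathbb P_+(\tilde\mu\le0)\ge7/16$ or $\mathbb P_-(\tilde\mu>0)\ge7/16$.

By Hoeffding's inequality, $\pm\sum_a\sigma_a\ge m/240$ with $\mathbb P_\pm$-probability tending to one as $d\to\infty$. We bound $f_\sigma$ by the usual argument for polynomials with random signs \citep{Kahane1985}. By (ii), Hoeffding's inequality, and a union bound over the $2^d$ values of $\xi$,
\[
\mathbb P_\pm\left(\max_s|f_\sigma(s)|>2^k+2\sqrt d\right)\le2^{d+1}e^{-2d}.
\]
For $d\ge d_0$, the two bounds on $\sigma$ hold together with probability at least $0.95$. Since $7/16-0.05>1/3$, there is a draw that satisfies both and for which, with probability at least $1/3$,
\[
|\tilde\mu-\mu|\ge|\mu|\ge\frac{AGm}{240N}\ge\frac{cAd^k}{L^\ast n}.
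\]
Take $A=\delta\,2^{-k}d^{k/q-k/2}$ for (b), using (iii), and $A=1/(2^k+2\sqrt d)$ for (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Constants in this proof depend only on $K$ and $\bar J$.

(a) We first show that every $f$ of the form \eqref{eq:class} satisfies
\begin{equation}
\label{eq:sidon}
\sum_{k=1}^K\|\eta_k\|_1\le Cd^{(K-1)/2}.
\end{equation}
The Bohnenblust--Hille inequality on the cube \citep{Defant2019} states that the Fourier coefficients of any function $\{-1,1\}^d\to[-1,1]$ of degree at most $K$ have $\ell_{2K/(K+1)}$ norm bounded by a constant depending only on $K$. There are at most $(d+1)^K$ coefficients, so by H\"older's inequality their $\ell_1$ norm is at most $Cd^{(K-1)/2}$. Rewriting the function in variables $\xi_\ell\in\{0,1\}$ multiplies this norm by at most $3^K$.

Now choose a level $a_\ell\ge2$ for each covariate, and restrict $f$ to the cells with $s_\ell\in\{1,a_\ell\}$ for all $\ell$. The restriction is a polynomial in $\xi_\ell=\one\{s_\ell=a_\ell\}$, bounded by one, whose coefficients are the entries of $\eta$ that involve only the chosen levels. If the $a_\ell$ are independent and uniform, each entry of $\eta$ appears with probability at least $\bar J^{-K}$. Taking expectations gives \eqref{eq:sidon}.

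Applying \eqref{eq:sidon} to the true and fitted regressions gives $\sum_k\|\hat\Delta_k\|_1\le Cd^{(K-1)/2}$. Also $\rho_k\le Cd^{K/2}/n$ by \eqref{eq:rho}. With $\lambda_k=d^{1/2}n^{-3/2}$, both quantities in \eqref{eq:cond} are therefore at most $C(d^{2K-1}/n)^{1/2}$. Assumption \ref{a:regularity} holds because $|\varepsilon_i|\le2$. This proves the first claim.

If $d^{2K-1}/n$ is only bounded, Proposition \ref{prop:balance} with $\bar w=w^\pi$ and $\theta=1/2$ gives $\hat F(\hat w)=O_p(1)$. The bias is then at most $\|z(\hat w)\|_\lambda\|\hat\Delta\|_\ast=O_p(n^{-1/2})$. The noise is $O_p(n^{-1/2})$ by \eqref{eq:noise} with $v=\hat w$.

(b) and (c) Apply Proposition \ref{prop:lower}(c) with $k=K$ to the first $d'=\min\{d,\lfloor n^{1/K}\rfloor\}$ covariates, holding the others at level 1. Under the stated conditions $d'\to\infty$. The resulting populations lie in $\calM_K$ and have $\varepsilon_i=0$, so \eqref{eq:expansion} would say that the error is $o_p(n^{-1/2})$. Yet with probability at least $1/3$,
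\[
n(\tilde\mu-\mu)^2\ge\frac{c\,\min\{d^{2K-1}/n,\;n^{1-1/K}\}}{\min\{1/\pi^\ast,\;\log^2n\}}.
\]
In both (b) and (c), the right side stays bounded away from zero under the first condition and diverges under the second.
\end{proof}

\end{document}
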